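# Pooled Data and Intersected Architectures: Convergence and Generalization of Online Knowledge Distillation at Small Supervised Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

In online knowledge distillation, models with different architectures and private data train on one another's predictions over a shared reference set. We identify the problem that the network optimizes when the supervised loss has small weight: the training loss of the pooled data, restricted to models that agree on the reference set. We treat KL distillation with one projected gradient step per round, using the full reference set.

Started from agreement, the iterates approach stratified critical points of this problem for all real-analytic architectures with bounded parameters and reversible ensemble weights. No convexity, kernel or nondegeneracy assumption is needed. For smooth architectures that satisfy an error bound, we obtain the rate $O(T^{-1/2})$ on every strongly connected directed network. In both cases, the generalization gap of every iterate is controlled by the complexity of the agreement set on the pooled sample. When the reference set determines the models, this is the complexity of the *intersection* of the architectures.

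For linear-softmax models with probabilities bounded away from zero, we prove a fast-rate oracle inequality for every supervised weight in $(0,1)$. The bound is convex in reversible ensemble weights with a given stationary distribution. Finally, we give two $d$-parameter architectures that learn by online distillation from a number of labels independent of $d$. With coordinatewise training rules, centralized training, ensembling and $S$ stages of offline distillation need $\Omega(d/(S+1))$ labels.

## 1 Introduction

Distillation trains one model to reproduce the predictions of another (Hinton et al., 2015). In its online form there is no pretrained teacher, and a group of models teach each other while they learn (Anil et al., 2018; Zhang et al., 2018). Only predictions are exchanged, so the architectures may differ.

The theory of this method lacks a basic statement. Decentralized SGD is known to optimize the loss of the pooled data. Online distillation holds the teachers fixed when it differentiates, so its updates are in general not the gradient of a common objective. What problem does it optimize, and how many labels does it need? Our starting point is the analysis of Anonymous (2027), and we answer these questions in the regime where its bounds are weakest.

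**Overview of online distillation.** There are $N$ nodes and $M\ge2$ classes. Node $i$ has a parameter $\theta_i\in\Theta_i\subseteq\mathbb R^{d_i}$, logits $z_i(\theta_i,x)\in\mathbb R^M$ normalized to sum to zero, and prediction $p_i=\operatorname{softmax}(z_i)$. It holds $n_i$ examples from $\mathcal P^{(i)}$, and all examples are independent. Its empirical and population cross-entropy losses are $\hat L_i$ and $L_i$. With $n=\sum_in_i$ and $a_i=n_i/n$, the pooled losses are

$$\hat L(\theta)=\sum_ia_i\hat L_i(\theta_i),\qquad L(\theta)=\sum_ia_iL_i(\theta_i).$$

The nodes share a fixed finite set of unlabeled reference inputs, and $\hat{\mathbb E}$ denotes the average over this set. The ensemble weights $W=(w_{ij})$ form an irreducible row-stochastic matrix with stationary distribution $\pi$. Node $i$ has teacher $\bar p_i=\sum_jw_{ij}p_j$ and composite loss

$$\rho_i\hat L_i+(1-\rho_i)\,\hat{\mathbb E}\,\mathrm{KL}(\bar p_i\|p_i).$$

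In each round it holds $\bar p_i$ fixed and takes one projected gradient step of size $\eta_i$, using an unbiased private minibatch and the whole reference set. We set

$$\frac{\rho_i}{1-\rho_i}=\frac{\varepsilon a_i}{\pi_i},\qquad \eta_i(1-\rho_i)=\eta .$$

Thus $\varepsilon>0$ measures the weight of supervision. If $\pi=a$, all nodes use $\rho=\varepsilon/(1+\varepsilon)$.

For tuples of parameters, gradients and distances refer to the inner product $\langle u,v\rangle=\sum_i\pi_i\langle u_i,v_i\rangle$. With $\Theta=\prod_i\Theta_i$ and $J_i=\partial z_i/\partial\theta_i$, the algorithm is

$$\theta^{t+1}=\Pi_\Theta\big[\theta^t-\eta\big(\varepsilon g^t+F(\theta^t)\big)\big],\qquad F_i=\hat{\mathbb E}\,J_i^\top(p_i-\bar p_i),\tag{1}$$

where $g^t$ is an unbiased estimate of $\nabla\hat L(\theta^t)$. The output is $\theta^\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$. The *disagreement* and the *agreement set* are

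$$D(\theta)=\hat{\mathbb E}\sum_{i,j}\pi_iw_{ij}\mathrm{KL}(p_j\|p_i),\qquad \mathcal C=\{\theta\in\Theta:D(\theta)=0\}.$$

The set $\mathcal C$ consists of the tuples whose predictions coincide on the reference set. It contains, for example, every tuple with zero output layers.

**Existing convergence analysis.** Finite-round bounds for general models concern the nodes' changing composite losses, and they retain a drift term as $T\to\infty$ (Tan et al., 2022; Anonymous, 2027). Bistritz et al. (2020) prove asymptotic stationarity for a protocol with auxiliary tracking variables. Fang et al. (2026) study a global objective under frozen-kernel and alignment assumptions. They reach a neighborhood whose size depends on model capacity and data heterogeneity.

**Existing generalization analysis.** Park et al. (2024) obtain nearly minimax rates for regression with a server and a common kernel. Anonymous (2027) allows general architectures and networks. Its bound on a total-variation risk contains the term $(1-\rho)/\rho$, so it is vacuous for $\rho\le1/2$ and does not vanish with more data for any fixed $\rho<1$. Appendix A discusses other related work and the origins of our techniques.

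**Our contributions.**

- For small $\varepsilon$ and $\theta^0\in\mathcal C$, we show that (1) approaches stationary points of $\min_{\mathcal C}\hat L$. This holds for analytic models with bounded parameters and reversible $W$ (Theorem 1). Under an error bound it holds for every irreducible $W$, at rate $O(T^{-1/2})$ (Theorem 2).
- In both settings, we bound the generalization gap by the complexity of $\mathcal C$ on all $n$ examples (Theorem 3). For bounded linear-softmax models, we prove a fast rate for every $\varepsilon$ and derive a convex program for reversible $W$ (Theorem 4).
- We give an example in which online distillation needs unboundedly fewer labels than coordinatewise centralized training, ensembling or offline distillation (Theorem 5).

## 2 Convergence Analysis

### 2.1 Convergence Bounds

In this section the private data are fixed. The following assumption is in force throughout the paper.

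**Assumption 1.** *Each $\Theta_i$ is closed and convex. For every input $x$, the Jacobian $J_i(\cdot,x)$ has operator norm at most $\kappa$ and is $\kappa'$-Lipschitz on $\Theta_i$.*

Define

$$G=\kappa\Big(2\sum_i a_i^2/\pi_i\Big)^{1/2},\qquad b=\frac{\kappa'}{2\sqrt{\pi_{\min}}}.$$

Then $\|g^t\|\le G$, and both $\hat L$ and $L$ are $G$-Lipschitz.

**Assumption 2.** *The weights are reversible: $\pi_iw_{ij}=\pi_jw_{ji}$. Each $\Theta_i$ is compact and semialgebraic, such as a ball or a box. For each reference input $x$, the map $z_i(\cdot,x)$ is real-analytic near $\Theta_i$.*

This allows networks of any depth and width built from convolutions, attention, and tanh or GELU activations, with all layers trained. Uniform weights and size-proportional weights on an undirected graph are reversible. The set $\mathcal C$ may be singular, so we express stationarity through a partition into manifolds.

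**Theorem 1 (Analytic architectures).** *Suppose Assumptions 1 and 2 hold and $\theta^0\in\mathcal C$. There are constants $C,\gamma,\eta_0,\varepsilon_0>0$ and a partition of $\mathcal C$ into finitely many $C^1$ manifolds, all independent of the private data, with the following properties.*

*(a) If $\eta\le\eta_0$ and $\varepsilon\le\varepsilon_0$, then $\operatorname{dist}(\theta^t,\mathcal C)\le C\varepsilon^\gamma$ for every $t$ and every sequence of minibatches.*

*(b) Let $\mathcal Z$ be the set of points of $\mathcal C$ that are critical for the restriction of $\hat L$ to the manifold containing them. If $\varepsilon=T^{-1/4}$ and $\eta=T^{-1/2}$, then $\operatorname{dist}(\theta^\tau,\mathcal Z)\to0$ in probability as $T\to\infty$.*

The proof is in Appendix B.2. To cover directed networks and obtain explicit constants, we replace Assumption 2 by an error bound.

**Assumption 3.** *There is $\mu\in(0,\kappa^2]$ such that $D(\theta^t)\ge\mu\operatorname{dist}(\theta^t,\mathcal C)^2$ for all $t$, almost surely.*

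**Proposition 1.** *Suppose the $\Theta_i$ are compact. Assumption 3 holds, with $\mu$ independent of the private data, in each of the following cases.*

*(i) Each $\theta_i=(\omega_i,v_i)$ ranges over $\Omega_i\times\mathcal V_i$ with $0\in\operatorname{int}\mathcal V_i$, and $z_i$ is linear in the output layer $v_i$. The linear map from $v$ to the differences $z_i-z_j$ on the reference set has rank independent of $\omega$.*

*(ii) All nodes have the same model $z$ and parameter set, and $\hat{\mathbb E}\|z(\theta)-z(\theta')\|^2\ge c\|\theta-\theta'\|^2$ on that set for some $c>0$.*

Case (i) includes arbitrary frozen features. It also includes trained features if, at all nodes but one, the last hidden layer maps the reference inputs to linearly independent vectors throughout $\Omega_i$.

We measure stationarity at $u\in\mathcal C$ by the slope

$$\operatorname{sl}(u)=\limsup_{\mathcal C\ni v\to u}\frac{(\hat L(u)-\hat L(v))_+}{\|u-v\|},$$

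taken to be zero at isolated points. Where $\mathcal C$ is a manifold, this is the norm of the Riemannian gradient.

**Theorem 2 (Directed networks).** *Suppose Assumptions 1 and 3 hold and $\theta^0\in\mathcal C$. Fix $\beta>0$ with $\beta\ge20bG\kappa/\mu$. Let $\eta\le1/(2\kappa^2)$ and $\varepsilon\le\mu/(4\beta)$, and put*

$$\mathcal E_T=\frac{2\hat L(\theta^0)}{\beta\eta\varepsilon T}+\frac{13\varepsilon G^2}{\mu}.$$

*Then $\operatorname{dist}(\theta^t,\mathcal C)\le4\varepsilon G/\mu$ for all $t$, almost surely. Moreover, there is a random $u\in\mathcal C$ with*

$$\mathbb E\|\theta^\tau-u\|^2\le\frac{2\mathcal E_T}{\beta},\qquad \mathbb E\operatorname{sl}(u)^2\le2\beta\mathcal E_T,\qquad \mathbb E[\hat L(\theta^\tau)-\hat L(u)]\le\mathcal E_T.$$

*A constant $\eta$ and $\varepsilon\propto T^{-1/2}$ give $\mathcal E_T=O(T^{-1/2})$.*

Proposition 1 and Theorem 2 are proved in Appendix B.3.

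**Interpretation.** Distillation keeps the network near $\mathcal C$, and the private gradients move it along $\mathcal C$. The two theorems establish this by different mechanisms. For reversible weights, $F$ differs from $\nabla D/2$ by $O(D)$, and analyticity makes this error $o(\varepsilon)$ along the trajectory. For directed weights the difference is of first order. We then use an exact identity (Lemma 2), which shows that distillation moves the network toward every nearby point of agreement, up to a curvature error.

### 2.2 Comparison with Existing Bounds

The bound in Theorem 1 of Anonymous (2027) is at least the square of its drift coefficient, and this coefficient is largest when $\rho$ is small. Theorem 2 has no drift, capacity or heterogeneity term. Its dependence on $T$ is that of centralized nonconvex SGD.

The stationarity criteria differ. Ours concerns one fixed problem that contains all the data. We make no claim that the gradients of the local composite losses vanish at fixed $\rho$.

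## 3 Generalization Analysis and Ensemble Weight Optimization

Expectations now include the private data, and $\theta^0$ is deterministic.

### 3.1 Generalization Bound for Nonlinear Models

Let $(x_l,y_l)_{l\le n}$ be the pooled sample, with example $l$ held by node $i(l)$. Let $\ell(z,y)$ denote the cross-entropy loss. For independent random signs $\sigma_l$, define

$$\mathfrak R(\mathcal C)=\mathbb E\sup_{u\in\mathcal C}\frac1n\sum_{l=1}^n\sigma_l\,\ell\big(z_{i(l)}(u_{i(l)},x_l),y_l\big).$$

**Theorem 3.** *Suppose the hypotheses of Theorem 1(a) or of Theorem 2 hold, with the same constants for almost every dataset. Let $r_\varepsilon$ be $C\varepsilon^\gamma$ or $4\varepsilon G/\mu$, respectively. Then*

$$\mathbb E\sup_{t\ge0}\big[L(\theta^t)-\hat L(\theta^t)\big]\le2\mathfrak R(\mathcal C)+2Gr_\varepsilon.$$

*In the setting of Theorem 2, suppose also that the Polyak–Łojasiewicz inequality $\operatorname{sl}(u)^2\ge2\nu(\hat L(u)-\inf_{\mathcal C}\hat L)$ holds on $\mathcal C$ almost surely, for a constant $\nu>0$. Then*

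$$\mathbb EL(\theta^\tau)\le\inf_{\mathcal C}L+2\mathfrak R(\mathcal C)+2Gr_\varepsilon+(1+\beta/\nu)\,\mathbb E\mathcal E_T.$$

The proof is in Appendix B.4.

**The intersection of the architectures.** Call the reference set *determining* if models that agree on it agree on all inputs. For logits jointly analytic in the parameter and the input, on a connected open input domain, $O(\max_id_i)$ generic points suffice (Sontag, 2002).

In that case $\mathfrak R(\mathcal C)$ is the complexity of $\bigcap_i\mathcal H_i$ on $n$ examples, where $\mathcal H_i$ is the function class of node $i$. It is at most the complexity of the simplest architecture on the pooled data, and it can be far smaller. For example, if $\mathcal H_i$ consists of functions invariant under a group $\Gamma_i$, the functions in the intersection are invariant under the group generated by all the $\Gamma_i$.

**The role of $\rho$.** The theorem also identifies the danger of small $\rho$. If the architectures share few functions and the reference set is determining, the network underfits. A reference set that the models can interpolate imposes a weaker constraint, with a larger $\mathcal C$. The next result quantifies the trade-off.

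### 3.2 A Network-Dependent Fast Rate

**Assumption 4.** *The logits are $z_i=\Phi_i(x)\theta_i$ for arbitrary feature matrices $\Phi_i(x)$. Every predicted probability is at least $\alpha>0$, for all $\theta_i\in\Theta_i$ and all $x$.*

The average personalized excess risk is

$$R(\theta)=\sum_ia_i\,\mathbb E_{X\sim\mathcal P^{(i)}}\mathrm{KL}\big(\mathcal P^{(i)}_{Y|X}\,\|\,p_i(X)\big).$$

The corresponding total-variation risk is at most $\sqrt{R/2}$. Both the input distributions and the conditional label distributions may differ across nodes.

Define positive semidefinite operators $\Sigma$ and $\Lambda$ by

$$\langle v,\Sigma v\rangle=\sum_ia_i\mathbb E_{\mathcal P^{(i)}}\|\Phi_iv_i\|^2,\qquad \langle v,\Lambda v\rangle=\sum_{i,j}\pi_iw_{ij}\hat{\mathbb E}\|\Phi_iv_i-\Phi_jv_j\|^2 .$$

With $\lambda=1/(\eta\varepsilon T)$, the *network dimension* is

$$d_{\rm net}=\operatorname{tr}\big[(\Sigma+\Lambda/\varepsilon+\lambda I)^{-1}\Sigma\big].$$

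The spread of a comparator $u$ is $\Delta(u)=\hat{\mathbb E}\min_{c\in\mathbb R^M}\sum_i\pi_i\|\Phi_iu_i-c\|^2$.

**Theorem 4 (Oracle inequality).** *Under Assumptions 1 and 4, for all $\theta^0\in\Theta$, $\varepsilon>0$, $T\ge1$ and $\eta\le1/(2\kappa^2)$,*

$$\mathbb E\Big[R(\theta^\tau)+\frac{D(\theta^\tau)}{7\varepsilon}\Big]\le2\inf_{u\in\Theta}\Big\{R(u)+\frac{\Delta(u)}\varepsilon+\lambda\|u-\theta^0\|^2\Big\}+2\eta\varepsilon G^2+\frac{300\,d_{\rm net}}{\alpha n}.\tag{2}$$

*If $W$ is reversible, $\Delta(u)$ may be replaced by $\frac14\langle u,\Lambda u\rangle$. Furthermore, if $P$ is the orthogonal projection onto $\ker\Lambda$, then*

$$d_{\rm net}\le\operatorname{tr}\big[P\Sigma P(P\Sigma P+\lambda I)^{-1}\big]+\varepsilon\operatorname{tr}(\Lambda^+\Sigma).\tag{3}$$

The proof is in Appendix B.4. It needs no error bound, and it does not require the iterates to converge.

**Distribution discrepancies.** Suppose some $u\in\mathcal C$ has $R(u)=0$, and let $k=\dim\ker\Lambda\ge1$. Taking $\varepsilon$ small and then $T$ large gives

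$$\mathbb ER(\theta^\tau)\le\frac{301\,k}{\alpha n}.$$

This is the parametric rate of one $k$-dimensional model trained on all the data. Differences between the input distributions, including the reference distribution, add no bias. For a given $k$, they affect only the required $\varepsilon$ and $T$, through $\operatorname{tr}(\Lambda^+\Sigma)$.

### 3.3 Application: Convex Selection of Ensemble Weights

The proof of (2) uses $\pi^\top W=\pi^\top$ but not irreducibility. Fix $\pi>0$, $\varepsilon$, $\eta$, $T$ and a comparator $u$. Let $\Delta_{ij}$ be upper bounds on $\hat{\mathbb E}\|\Phi_iu_i-\Phi_ju_j\|^2$. Minimizing the resulting bound over reversible weights is the problem

$$\min_W\ \frac1{2\varepsilon}\sum_{i,j}\pi_iw_{ij}\Delta_{ij}+\frac{300}{\alpha n}d_{\rm net}(W),$$

subject to $W\ge0$, $W\mathbf 1=\mathbf 1$, $\pi_iw_{ij}=\pi_jw_{ji}$, and $w_{ij}=0$ on missing links.

This problem is convex, because $\Lambda$ is linear in $W$ and $A\mapsto\operatorname{tr}(A^{-1}\Sigma)$ is convex on positive definite operators. The first term favors teachers with similar targets. The second, which involves no labels, favors links that remove the most degrees of freedom.

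## 4 Separation from Centralized Training and Offline Distillation

Let $k\ge1$, $q\ge2$ and $d=kq$. Inputs are uniform on $\mathcal X=\{1,\dots,k\}\times\mathbb Z_{2q}$. Labels are binary, with log-odds $s_j$ at the input $(j,v)$, for an unknown $s\in\{\pm1\}^k$.

Two nodes hold $n/2$ examples each, and the reference set is $\mathcal X$. Each node shares one parameter across each of its *cells*:

- Node 1 has cells $\{(j,2v),(j,2v+1)\}$.
- Node 2 has cells $\{(j,2v+1),(j,2v+2)\}$.

A cell's parameter lies in $[-1,1]$ and is the predicted log-odds on that cell. Each model has $d$ parameters and can represent the truth.

A *cellwise procedure with $S$ exchanges* keeps a state for every cell of both nodes.

1. The initial state of a cell is any function of the labels of the pooled examples in that cell.
2. At each exchange, its state is replaced by any function of that state and the states of the two overlapping cells.
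3. The final prediction at $x$ is any function of the states of the two cells containing $x$.

All these functions may depend on all the inputs and on independent randomness. With $S=0$, this covers training either model on all the data by any coordinatewise optimizer with preset hyperparameters, such as SGD or Adam. It also covers pointwise ensembles of such models. Each stage of offline distillation with a pointwise loss costs one exchange.

**Theorem 5.** *(a) Run (1) with $w_{12}=w_{21}=1$, $\theta^0=0$, $\eta=1$, $\varepsilon=\min\{q^{-2},k/n\}$ and $T=\lceil nq/\varepsilon\rceil$. Then $\mathbb ER(\theta^\tau)\le1604\,k/n$ for every $s$.*

*(b) If $n\le d/(2S+3)$, every cellwise procedure with $S$ exchanges has expected excess risk at least $1/20$ for some $s$.*

The proof is in Appendix B.5. For fixed $k$ and $S$, the ratio of the label requirements grows linearly with the model size, while $T$ remains polynomial.

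## 5 Conclusion

At small supervised weight, and under the conditions above, online distillation optimizes the pooled loss subject to agreement on the reference set. Each node contributes both its data and the constraints of its architecture. This can help more than pooling alone, and it can cause underfitting when the architectures have little in common.

The results have limits. For nonlinear models we prove stationarity, and the excess-risk bound needs a Polyak–Łojasiewicz condition. The constants in Theorem 1 are not explicit, and we do not know whether that theorem holds for nonreversible weights. We have not treated several local steps per round or reference minibatches.

## References

- P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
- R. Anil et al. Large scale distributed neural network training through online distillation. arXiv:1804.03235, 2018.
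- Anonymous. Improved convergence and generalization analysis for online knowledge distillation. Under review at *ICLR*, 2027.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.
- I. Bistritz, A. Mann, and N. Bambos. Distributed distillation for on-device learning. *NeurIPS*, 2020.
- A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
- J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17(4), 2007a.
- J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18(2), 2007b.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1), 2019.
- L. Q. Fang et al. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952, 2026.
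- A. Ghosh, S. Boyd, and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 50(1), 2008.
- G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- F. Horn and R. Jackson. General mass action kinetics. *Arch. Ration. Mech. Anal.*, 47, 1972.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 19(4), 1991.
- B. Leskes. The value of agreement, a new boosting algorithm. *COLT*, 2005.
- T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- S. Park, K. Hong, and G. Hwang. A kernel perspective on distillation-based collaborative learning. *NeurIPS*, 2024.
- J. Predd, S. Kulkarni, and H. V. Poor. A collaborative training algorithm for distributed learning. *IEEE Trans. Inf. Theory*, 55(4), 2009.
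- D. Rosenberg and P. Bartlett. The Rademacher complexity of co-regularized kernel classes. *AISTATS*, 2007.
- D. Schlesinger and B. Flach. Game-theoretic distributed learning of generative models for heterogeneous data collections. arXiv:2511.01740, 2025.
- V. Sindhwani and D. Rosenberg. An RKHS for multi-view learning and manifold co-regularization. *ICML*, 2008.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.
- Y. Tan et al. FedProto: Federated prototype learning across heterogeneous clients. *AAAI*, 2022.
- T. Vaškevičius, V. Kanade, and P. Rebeschini. The statistical complexity of early-stopped mirror descent. *NeurIPS*, 2020.
- Y. Zhang, T. Xiang, T. Hospedales, and H. Lu. Deep mutual learning. *CVPR*, 2018.

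## A Related Works

**Agreement as a regularizer.** The idea that agreement on unlabeled data shrinks a hypothesis class comes from co-training and co-regularization (Blum & Mitchell, 1998; Leskes, 2005; Rosenberg & Bartlett, 2007; Sindhwani & Rosenberg, 2008). The example in Section 4 uses Blum and Mitchell's bipartite-graph picture. Predd et al. (2009) impose agreement constraints on networks of kernel learners. The co-regularization analyses start from a specified joint objective or constraint. Our results show that the distillation iterates enforce such a constraint, although their update need not be the gradient of any objective.

**Optimization.** Schlesinger & Flach (2025) study a related exchange of synthetic data as a game. Fast attraction to a constraint set, with slow motion along it, appears in Katzenberger (1991) and in landing methods (Ablin & Peyré, 2022). Our use of Moreau envelopes follows Davis & Drusvyatskiy (2019). The cancellation in Lemma 2 is of the kind used for complex-balanced reaction networks (Horn & Jackson, 1972).

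**Statistics and network design.** Theorem 4 uses offset Rademacher complexity (Liang et al., 2015), which Vaškevičius et al. (2020) applied to early stopping, and the contraction argument of Maurer (2016). The program in Section 3.3 is related to effective-resistance minimization (Ghosh et al., 2008).

## B Mathematical Details

We write $\theta$ and $\theta^+$ for consecutive iterates, and $\mathbb E_t$ for expectation over the current minibatches. Minimizers are chosen measurably.

### B.1 Lemmas for the Convergence Analysis

**Lemma 1.** *The loss $\ell(\cdot,y)$ is convex and $\sqrt2$-Lipschitz. If $z,z'$ sum to zero and have softmax outputs $p,p'$, then*

$$\|p-p'\|^2\le\mathrm{KL}(p'\|p)\le\tfrac14\|z-z'\|^2.$$

*If all entries of $p$ and $p'$ are at least $\alpha$, then*

$$\|z-z'\|^2\le\tfrac4\alpha\|\sqrt p-\sqrt{p'}\|^2\le\tfrac4\alpha\mathrm{KL}(p'\|p).\tag{4}$$

*Proof.* The gradient of $\ell$ is $p-e_y$. Its Hessian $\operatorname{diag}(p)-pp^\top$ lies between $0$ and $I/2$. This gives the first assertion and the upper bound on KL, which is the Bregman divergence of log-sum-exp. The lower bound follows from Pinsker's inequality and $\|v\|_2^2\le\frac12\|v\|_1^2$ for vectors summing to zero.

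For (4), note that $z-z'$ is the orthogonal projection of $\log p-\log p'$ onto $\mathbf 1^\perp$. Also $|\log x-\log x'|\le2|\sqrt x-\sqrt{x'}|/\sqrt\alpha$ for $x,x'\ge\alpha$. The last step is the Hellinger bound $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p'\|p)$, valid for all distributions. ∎

**Lemma 2 (Entropy identity).** *If $\pi^\top W=\pi^\top$, then at every input and for every $c\in\mathbb R^M$,*

$$\sum_i\pi_i\langle z_i-c,\;p_i-\bar p_i\rangle=\sum_{i,j}\pi_iw_{ij}\mathrm{KL}(p_j\|p_i).$$

*Proof.* Stationarity gives $\sum_i\pi_i(p_i-\bar p_i)=0$, so $c$ drops out. We may replace $z_i$ by $\log p_i$, since they differ by a multiple of $\mathbf 1$. With $h_i=\langle\log p_i,p_i\rangle$,

$$\langle\log p_i,p_i-p_j\rangle=h_i-h_j+\mathrm{KL}(p_j\|p_i).$$

By stationarity again, $\sum_{i,j}\pi_iw_{ij}(h_i-h_j)=0$. ∎

**Lemma 3.** *For every $\theta\in\Theta$,*

$$\hat{\mathbb E}\sum_i\pi_i\|p_i-\bar p_i\|^2\le\hat{\mathbb E}\sum_{i,j}\pi_iw_{ij}\|p_i-p_j\|^2\le D,\qquad\|F\|^2\le\kappa^2D.\tag{5}$$

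*For every $u\in\mathcal C$,*

$$D\le\kappa^2\|\theta-u\|^2,\qquad\langle F,\theta-u\rangle\ge D-b\|\theta-u\|^2\sqrt D.\tag{6}$$

*If $\eta\le1/(2\kappa^2)$, then for every $u\in\Theta$,*

$$\|\theta^+-u\|^2\le\|\theta-u\|^2-2\eta\langle\varepsilon g+F,\theta-u\rangle+\eta D+2\eta^2\varepsilon^2G^2.\tag{7}$$

*Proof.* Jensen's inequality and Lemma 1 give (5).

Let $c(x)$ be the common logit of $u\in\mathcal C$ at a reference input. Then $\|z_i-c\|\le\kappa\|\theta_i-u_i\|$, and Lemma 1 gives the first part of (6). Taylor's theorem gives

$$J_i(\theta_i,x)(\theta_i-u_i)=z_i-c+e_i,\qquad\|e_i\|\le\tfrac{\kappa'}2\|\theta_i-u_i\|^2.$$

By Lemma 2, the terms $z_i-c$ contribute exactly $D$ to $\langle F,\theta-u\rangle$. By (5) and Cauchy–Schwarz, the remainders contribute, in absolute value, at most

$$\tfrac{\kappa'}2\Big(\sum_i\pi_i\|\theta_i-u_i\|^4\Big)^{1/2}\sqrt D\le b\|\theta-u\|^2\sqrt D.$$

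For (7), use nonexpansiveness of $\Pi_\Theta$ and $\|\varepsilon g+F\|^2\le2\varepsilon^2G^2+2\kappa^2D$. ∎

### B.2 Proof of Theorem 1

Put $U=D/2$, and let $N_\Theta$ denote the normal cone of $\Theta$. We use three published facts.

**(F1)** There are $c>0$, $U_0\in(0,1]$ and $\vartheta\in[1/2,1)$ such that

$$\operatorname{dist}\big(0,\nabla U(\theta)+N_\Theta(\theta)\big)\ge c\,U(\theta)^\vartheta\quad\text{whenever }\theta\in\Theta,\ U(\theta)\le U_0.$$

This is the Łojasiewicz inequality for subanalytic functions that are continuous on a closed domain (Bolte et al., 2007a). It holds near each point of $\mathcal C$, and compactness makes it uniform.

**(F2)** There are $C',\gamma'>0$ with $\operatorname{dist}(\theta,\mathcal C)\le C'U(\theta)^{\gamma'}$ on $\Theta$. This is the Łojasiewicz inequality for two continuous subanalytic functions with the same zeros on a compact set (Bierstone & Milman, 1988).

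**(F3)** Let $f$ be lower semicontinuous and globally subanalytic. Its domain has a finite partition into subanalytic $C^1$ manifolds such that every horizon subgradient at $u$ is orthogonal to the manifold containing $u$ (Bolte et al., 2007b, projection formula). A horizon subgradient at $u$ is a limit of vectors $w_k$ such that $t_kw_k$ is a Fréchet subgradient at $u_k$, where $t_k\to\infty$, $u_k\to u$ and $f(u_k)\to f(u)$.

Let $K$ bound the sum of the Lipschitz constants of $\nabla U$ and $\nabla\hat L$ on $\Theta$. By Assumption 1, $K$ and $G$ have bounds that do not depend on the private data or the sample sizes. In this proof we use those bounds.

**Step 1: $F$ is nearly a gradient.** Let $H_i=\operatorname{diag}(p_i)-p_ip_i^\top$. Then

$$\nabla_{z_i}\mathrm{KL}(p_j\|p_i)=p_i-p_j,\qquad\nabla_{z_i}\mathrm{KL}(p_i\|p_j)=H_i(z_i-z_j).$$

By reversibility, $e:=F-\nabla U$ has blocks

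$$e_i=\tfrac12\hat{\mathbb E}\,J_i^\top\sum_jw_{ij}\big[(p_i-p_j)-H_i(z_i-z_j)\big].$$

Since $H_i$ is the derivative of softmax at $z_i$, the bracket is $O(\|z_i-z_j\|^2)$. Compactness bounds the probabilities on the reference set away from zero. Hence (4) gives $\|e\|\le C_1U$ on $\Theta$, for a constant $C_1$.

**Step 2: The disagreement stays of order $o(\varepsilon)$.** Let $\eta\le\eta_0:=1/(2K)$. Decrease $U_0$ so that $3C_1U\le\frac c2U^\vartheta$ whenever $U\le U_0$. Put $U_\varepsilon=(6\varepsilon G/c)^{1/\vartheta}$. Choose $\varepsilon_0\le1$ so that, for $\varepsilon\le\varepsilon_0$,

$$U_\varepsilon+\eta_0(\varepsilon G+C_1U_\varepsilon)^2/3\le U_0.$$

We show by induction that $U(\theta^t)\le U_\varepsilon$. This holds at $t=0$, so suppose $U(\theta)\le U_\varepsilon$.

Set $\xi=\varepsilon g+e$ and $v=(\theta-\theta^+)/\eta$. The projection gives $v-\nabla U(\theta)-\xi\in N_\Theta(\theta^+)$, and therefore $\langle\nabla U(\theta)+\xi,v\rangle\ge\|v\|^2$. By smoothness,

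$$U(\theta^+)\le U(\theta)-\eta\big(\tfrac34\|v\|^2-\|\xi\|\|v\|\big)\le U(\theta)+\eta\|\xi\|^2/3\le U_0.$$

If $U(\theta^+)\le U(\theta)$, the induction step is complete. Otherwise $\|v\|\le\frac43\|\xi\|$, and (F1) at $\theta^+$ gives

$$cU(\theta^+)^\vartheta\le\|\nabla U(\theta^+)-\nabla U(\theta)+v-\xi\|\le3\|\xi\|\le3\varepsilon G+3C_1U(\theta^+).$$

The last term is at most half of the left side, so $U(\theta^+)\le U_\varepsilon$. Part (a) now follows from (F2).

**Step 3: Approximate stationarity.** Let $V=\hat L+U/\varepsilon$ and $\beta=2K/\varepsilon$, so that $\nabla V$ is $(\beta/2)$-Lipschitz. Define

$$\Psi(\theta)=\min_{u\in\Theta}\Big\{V(u)+\tfrac\beta2\|u-\theta\|^2\Big\}.$$

Let $u=u(\theta)$ be the minimizer and $s=\|\theta-u\|$. Then

$$\langle\nabla V(\theta),\theta-u\rangle\ge V(\theta)-V(u)-\tfrac\beta4s^2\ge\tfrac\beta4s^2.$$

We have $\mathbb E_t[\varepsilon g+F]=\varepsilon\nabla V+e$. By (5) and Step 2, $\|\varepsilon g+F\|^2=O(\varepsilon)$. Using $u$ as a candidate in $\Psi(\theta^+)$ gives

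$$\mathbb E_t\Psi(\theta^+)\le\Psi(\theta)-\eta\varepsilon\Big(\frac{\beta^2s^2}4-\beta s\frac{\|e\|}\varepsilon\Big)+O(\eta^2).$$

The bracket is at least $\beta^2s^2/8-2\|e\|^2/\varepsilon^2$. Sum over $t$, using $\Psi\ge0$ and $\Psi(\theta^0)\le\hat L(\theta^0)$. At the random time $\tau$,

$$\mathbb E(\beta s)^2=O\Big(\frac1{\eta\varepsilon T}+\varepsilon^{2/\vartheta-2}+\frac\eta\varepsilon\Big).$$

For the schedule in (b), this tends to zero because $\vartheta<1$. Optimality of $u$ gives $\beta(\theta-u)\in\nabla V(u)+N_\Theta(u)$. Thus, for $u=u(\theta^\tau)$, the three quantities

$$\|\theta^\tau-u\|,\qquad\operatorname{dist}(u,\mathcal C),\qquad\operatorname{dist}\big(-\nabla\hat L(u),\ \nabla U(u)/\varepsilon+N_\Theta(u)\big)\tag{8}$$

tend to zero in probability.

**Step 4: Identifying the limits.** Fix a rational $\chi\in(0,1-\vartheta)$. Let $f=U^\chi$ on $\Theta$ and $f=+\infty$ elsewhere. Apply (F3), intersect the resulting manifolds with $\mathcal C$, and split each intersection into finitely many $C^1$ manifolds. Tangent spaces only shrink, so orthogonality is preserved. This is the partition in the theorem.

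Suppose $u_k\to u\in\mathcal C$, and that $w_k\in\nabla U(u_k)/\varepsilon_k+N_\Theta(u_k)$ converge to $-\nabla\hat L(u)$, for some $\varepsilon_k>0$. We claim $u\in\mathcal Z$. After passing to a subsequence, there are two cases.

- If $U(u_k)>0$, put $t_k=\varepsilon_k\chi U(u_k)^{\chi-1}$. Then $t_kw_k$ is a Fréchet subgradient of $f$ at $u_k$. By (F1), its norm is at least $c\chi U(u_k)^{\chi-1+\vartheta}\to\infty$. Since $w_k$ is bounded, $t_k\to\infty$.
- If $U(u_k)=0$, then $\nabla U(u_k)=0$, because $U\ge0$ near $\Theta$. Hence $w_k\in N_\Theta(u_k)$. Since $u_k$ minimizes $f$, the vector $kw_k$ is a Fréchet subgradient there.

In both cases $-\nabla\hat L(u)$ is a horizon subgradient, so $u\in\mathcal Z$ by (F3).

By compactness, the claim implies that $\operatorname{dist}(u,\mathcal Z)$ is uniformly small whenever the last two quantities in (8) are small enough. This proves (b). ∎

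### B.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* By compactness and (4), there is $\alpha>0$ such that

$$D\ge\tfrac\alpha4Q,\qquad Q=\sum_{i,j}\pi_iw_{ij}\hat{\mathbb E}\|z_i-z_j\|^2.$$

(i) For fixed $\omega$, $Q$ is a quadratic form in $v$. By irreducibility, its kernel consists of the output layers that give agreement. Constant rank and compactness bound its smallest positive eigenvalue below by some $c>0$, uniformly in $\omega$.

Let $v'$ be the projection of $v$ onto this kernel and $e=\|v-v'\|$, so that $Q\ge ce^2$. Suppose $\prod_i\mathcal V_i$ lies between the centered balls of radii $R_0$ and $R_1$. The point $v''=R_0v'/(R_0+e)$ is a convex combination of $v$ and a vector of norm at most $R_0$. Hence $(\omega,v'')\in\mathcal C$, and $\|v-v''\|\le e(1+R_1/R_0)$. This gives the error bound.

(ii) Here $Q\ge c\sum_{i,j}\pi_iw_{ij}\|\theta_i-\theta_j\|^2$. By irreducibility, this is at least a constant times $\sum_i\pi_i\|\theta_i-\bar\theta\|^2$, where $\bar\theta=\sum_i\pi_i\theta_i$. The tuple $(\bar\theta,\dots,\bar\theta)$ lies in $\mathcal C$. ∎

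*Proof of Theorem 2.* Combining (6) and (7), for $u\in\mathcal C$ and $s=\|\theta-u\|$,

$$\|\theta^+-u\|^2\le s^2-2\eta\varepsilon\langle g,\theta-u\rangle-\eta D+2\eta bs^2\sqrt D+2\eta^2\varepsilon^2G^2.\tag{9}$$

Put $r_*=4\varepsilon G/\mu$. The hypotheses give $\eta\mu\le\frac12$, $\beta r_*\le G$ and $2b\kappa r_*\le\mu/10$.

**Distance to agreement.** Suppose $r=\operatorname{dist}(\theta,\mathcal C)\le r_*$, and let $\bar\theta$ be a nearest point of $\mathcal C$. Then $\mu r^2\le D\le\kappa^2r_*^2$. Apply (9) with $u=\bar\theta$, and use $2\varepsilon Gr\le\mu r^2/4+4\varepsilon^2G^2/\mu$. This gives

$$\operatorname{dist}(\theta^+,\mathcal C)^2\le\Big(1-\frac{\eta\mu}2\Big)r^2+\frac{5\eta\varepsilon^2G^2}\mu\le r_*^2.$$

Induction proves the first claim.

**Stationarity.** Define

$$\Psi(\theta)=\min_{u\in\mathcal C}\Big\{\hat L(u)+\tfrac\beta2\|u-\theta\|^2\Big\}.$$

Let $u$ be a minimizer and $s=\|\theta-u\|$. Put $c_0=6\varepsilon G^2/\mu$, so that $c_0\ge Gr_*+\frac\beta2r_*^2$. Comparing $u$ with $\bar\theta$ shows that

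$$Y:=\hat L(\theta)-\hat L(u)+c_0\ge\tfrac\beta2s^2.\tag{10}$$

Convexity and Lipschitz continuity of $\ell$, together with Taylor's theorem for $z_i$, give

$$\langle\nabla\hat L(\theta),\theta-u\rangle\ge\hat L(\theta)-\hat L(u)-\frac{\kappa'}{\sqrt2}\sum_ia_i\|\theta_i-u_i\|^2\ge\hat L(\theta)-\hat L(u)-\frac{bG}\kappa s^2.$$

The last step uses $a_i/\pi_i\le G/(\kappa\sqrt{2\pi_{\min}})$. Since $\mu\le\kappa^2$ and $\sqrt D\le\kappa r_*$,

$$\frac{bG}\kappa+\frac{b\sqrt D}\varepsilon\le\frac{5bG\kappa}\mu\le\frac\beta4.$$

Use $u$ as a candidate in $\Psi(\theta^+)$, apply (9), and drop the term $-\eta D$. With (10),

$$\mathbb E_t\Psi(\theta^+)\le\Psi(\theta)-\beta\eta\varepsilon\big(Y-c_0-\tfrac\beta4s^2-\eta\varepsilon G^2\big)\le\Psi(\theta)-\beta\eta\varepsilon\big(\tfrac12Y-c_0-\eta\varepsilon G^2\big).$$

Summing over $t$ shows that, at time $\tau$,

$$\mathbb EY\le\frac{2\hat L(\theta^0)}{\beta\eta\varepsilon T}+2c_0+2\eta\varepsilon G^2\le\mathcal E_T.$$

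Finally, minimality of $u$ gives $\hat L(u)-\hat L(v)\le\beta s\|v-u\|+\frac\beta2\|v-u\|^2$ for all $v\in\mathcal C$. Hence $\operatorname{sl}(u)\le\beta s$. All three bounds now follow from (10). ∎

### B.4 Proofs for the Generalization Analysis

*Proof of Theorem 3.* The set $\mathcal C$ does not depend on the private data. Symmetrization for independent examples therefore gives $\mathbb E\sup_{\mathcal C}(L-\hat L)\le2\mathfrak R(\mathcal C)$. Every iterate is within $r_\varepsilon$ of $\mathcal C$, and $L-\hat L$ is $2G$-Lipschitz. This proves the first claim.

Conditionally on the data, Theorem 2 and the Polyak–Łojasiewicz inequality give

$$\mathbb E\hat L(\theta^\tau)\le\inf_{\mathcal C}\hat L+(1+\beta/\nu)\mathcal E_T.$$

Since $\mathbb E\inf_{\mathcal C}\hat L\le\inf_{\mathcal C}L$, the second claim follows. ∎

For Theorem 4, fix $u\in\Theta$. Write $\delta=\theta-u$, $A=\Sigma+\Lambda/\varepsilon+\lambda I$ and $\|\delta\|_A^2=\langle\delta,A\delta\rangle$.

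**Lemma 4.** *For $c>0$, the variable*

$$Z=\sup_{\theta\in\Theta}\big\{(L-\hat L)(\theta)-(L-\hat L)(u)-c\|\delta\|_A^2\big\}$$

*satisfies $\mathbb EZ\le4d_{\rm net}/(cn)$.*

*Proof.* Let $\psi_l(\theta)$ be the loss of $\theta$ minus the loss of $u$ on example $l$. It is a $\sqrt2$-Lipschitz function of $v_l(\theta)=\Phi_{i(l)}(x_l)\delta_{i(l)}$. Since $A$ is deterministic, symmetrization gives

$$\mathbb EZ\le\mathbb E\sup_\theta\Big\{\frac2n\sum_l\sigma_l\psi_l(\theta)-c\|\delta\|_A^2\Big\}.$$

Let $\boldsymbol\sigma_l$ be independent vectors of $M$ random signs. Khintchine's inequality gives $\sqrt2\|v\|\le2\mathbb E|\langle\boldsymbol\sigma_l,v\rangle|$ (Szarek, 1976). Hence, for any function $B$ for which the suprema are finite,

$$\begin{aligned}\mathbb E_{\sigma_l}\sup_\theta[\sigma_l\psi_l+B]&=\tfrac12\sup_{\theta,\theta'}\big[\psi_l(\theta)-\psi_l(\theta')+B(\theta)+B(\theta')\big]\\&\le\tfrac12\mathbb E_{\boldsymbol\sigma_l}\sup_{\theta,\theta'}\big[2\langle\boldsymbol\sigma_l,v_l(\theta)-v_l(\theta')\rangle+B(\theta)+B(\theta')\big]\\&=\mathbb E_{\boldsymbol\sigma_l}\sup_\theta\big[2\langle\boldsymbol\sigma_l,v_l\rangle+B\big].\end{aligned}$$

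The absolute value was removed by exchanging $\theta$ and $\theta'$.

Apply this to each $l$ in turn. Define $\zeta$ by $\langle\zeta,\delta\rangle=\frac1n\sum_l\langle\boldsymbol\sigma_l,v_l\rangle$, so that $\zeta$ has covariance $\Sigma/n$. Then

$$\mathbb EZ\le\mathbb E\sup_\delta\big\{4\langle\zeta,\delta\rangle-c\|\delta\|_A^2\big\}=\frac4c\,\mathbb E\langle\zeta,A^{-1}\zeta\rangle=\frac{4d_{\rm net}}{cn}.\qquad∎$$

*Proof of Theorem 4.* Write $\Delta=\Delta(u)$. By linearity and Lemma 2,

$$\langle F,\delta\rangle=D-\hat{\mathbb E}\sum_i\pi_i\langle\Phi_iu_i,p_i-\bar p_i\rangle.$$

A common vector may be subtracted from all the $\Phi_iu_i$ without changing the last sum. Thus (5) bounds it by $\sqrt{\Delta D}$.

For reversible $W$, the sum equals $\frac12\hat{\mathbb E}\sum_{i,j}\pi_iw_{ij}\langle\Phi_iu_i-\Phi_ju_j,p_i-p_j\rangle$. The same bound then holds with $\Delta=\frac14\langle u,\Lambda u\rangle$. With either choice of $\Delta$,

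$$\langle F,\delta\rangle\ge\tfrac34D-\Delta,\qquad\langle u,\Lambda u\rangle\le4\Delta.$$

Insert the first inequality into (7) and use convexity of $\hat L$:

$$\frac{\mathbb E_t\|\delta^+\|^2-\|\delta\|^2}{2\eta\varepsilon}\le\hat L(u)-\hat L(\theta)-\frac D{4\varepsilon}+\frac\Delta\varepsilon+\eta\varepsilon G^2.\tag{11}$$

Since $L-R$ is constant, the definition of $Z$ gives

$$\hat L(u)-\hat L(\theta)\le R(u)-R(\theta)+c\|\delta\|_A^2+Z.$$

Next apply (4). For $\Sigma$, use the Hellinger triangle inequality through the true label distribution. For $\Lambda$, use $\langle\theta,\Lambda\theta\rangle\le4D/\alpha$. We obtain

$$\langle\delta,\Sigma\delta\rangle\le\tfrac8\alpha\big(R(\theta)+R(u)\big),\qquad\langle\delta,\Lambda\delta\rangle\le\tfrac8\alpha D+8\Delta.$$

Take $c=\alpha/64$ and define

$$x_t=\mathbb E\|\theta^t-u\|^2,\qquad y_t=\mathbb E\Big[R(\theta^t)+\frac{D(\theta^t)}{7\varepsilon}\Big],$$

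$$B=\frac98\Big(R(u)+\frac\Delta\varepsilon\Big)+\eta\varepsilon G^2+\frac{256\,d_{\rm net}}{\alpha n}.$$

Taking full expectations in (11) and using Lemma 4 yields

$$x_{t+1}\le(1+2c/T)\,x_t+2\eta\varepsilon\big(B-\tfrac78y_t\big).$$

Divide by $(1+2c/T)^{t+1}$ and sum over $t<T$. These factors lie in $[1,e^{1/64}]$, because $\alpha\le1/2$. Therefore

$$\frac1T\sum_{t<T}y_t\le\frac87e^{1/64}\Big(\frac\lambda2x_0+B\Big).$$

Since $\frac87e^{1/64}<1.17$, this proves (2).

For (3), let $X=\Sigma^{1/2}(\lambda I+\Lambda/\varepsilon)^{-1}\Sigma^{1/2}$. Then $d_{\rm net}=\operatorname{tr}[X(I+X)^{-1}]$, which is increasing in $X$. Also $X\preceq X_1+X_2$, where

$$X_1=\Sigma^{1/2}P\Sigma^{1/2}/\lambda,\qquad X_2=\varepsilon\Sigma^{1/2}\Lambda^+\Sigma^{1/2}.$$

Hence

$$d_{\rm net}\le\operatorname{tr}\big[(X_1+X_2)(I+X_1+X_2)^{-1}\big]\le\operatorname{tr}\big[X_1(I+X_1)^{-1}\big]+\operatorname{tr}X_2.$$

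The operators $X_1$ and $P\Sigma P/\lambda$ have the same nonzero eigenvalues, which gives (3). ∎

### B.5 Proof of Theorem 5

(a) A cell with parameter $w$ has logits $(w/2,-w/2)$. Thus $\kappa^2=1/2$ and $G=1$, and we may take $\alpha=1/4$. The true parameter $u$ has $R(u)=\Delta(u)=0$ and $\|u\|^2=d$.

Form a graph whose vertices are the cells of both nodes, with one edge for each input joining the two cells that contain it. This graph consists of $k$ cycles of length $2q$. If $L_0$ is its Laplacian, then $\Sigma=I/(2d)$ and $\Lambda=L_0/(2d)$.

For a cycle of length $m$, the reciprocals of the nonzero Laplacian eigenvalues sum to $(m^2-1)/12$. Therefore (3) gives

$$d_{\rm net}\le k+\varepsilon k(4q^2-1)/12\le4k/3.$$

The chosen parameters also give $\lambda\|u\|^2\le k/n$ and $\eta\varepsilon G^2\le k/n$. Substituting into (2) yields $1604\,k/n$.

(b) Condition on all inputs and on the procedure's randomness. By induction, the state of a cell after $S$ exchanges depends only on labels in an interval of at most $2S+2$ inputs around it. The prediction at $x=(j,v)$ therefore depends only on labels in a fixed window of at most $2S+3$ inputs.

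This window contains no example with probability at least $1-n(2S+3)/(2d)\ge1/2$. Draw $s$ uniformly. When the window is empty, the prediction is independent of $s_j$. By Pinsker's inequality, its expected KL loss is then at least

$$2\Big(\frac e{1+e}-\frac12\Big)^2>\frac1{10}.$$

Averaging over $x$ gives expected excess risk at least $1/20$ for a random $s$, and hence for some fixed $s$. ∎
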